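# Globally Optimal Control of Autonomous Switched-Mode Systems: Sharp Dimension-Free Complexity Exponents for $C^r$ Modes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Descent algorithms for mode scheduling seek stationary schedules. We determine how much work is needed, in the worst case, to come within an additive error $\epsilon$ of the global minimum. The horizon and the number of modes are fixed, there are no state constraints, and the data have $r\ge 2$ continuous derivatives with a fixed bound in the Euclidean norm. The state dimension $n$ is arbitrary. We give a deterministic algorithm with running time $n^{O(1)}\exp(\tilde O(\epsilon^{-1/(2r)}))$, where $\tilde O$ hides powers of $\log(1/\epsilon)$. It is a restarted insertion-descent method, and it satisfies a prescribed minimum dwell time exactly. Under the Exponential Time Hypothesis the exponent $1/(2r)$ cannot be lowered for this class, already for two modes. If only evaluations of the data are counted, the optimal exponent is $2/(r(2r+1))$, with no complexity-theoretic hypothesis. For twice-differentiable data the two exponents are $1/4$ and $1/5$.

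**Keywords.** Switched-mode systems, global optimization, dwell time, computational complexity, metric entropy.

## I. Introduction

Consider the switched-mode system

$$\dot x=f(x,v),\qquad x(0)=x_0, \tag{1}$$

with state $x\in R^n$ and a control $v(t)$ taking values in a finite set $V$ of modes. The mode-scheduling problem is to choose the order of the modes and their switching times so as to minimize

$$J:=\int_0^T L(x)\,dt, \tag{2}$$

possibly under a lower bound on the time between switchings.

Most algorithms for this problem are local. They rely on the hybrid maximum principle [24], on relaxation and rounding [5], [23], [25], [28], or on mode insertion [3], [7], [27]. Global methods include dynamic programming on a state grid, whose cost is exponential in $n$, as well as moment hierarchies [9] and optimistic tree search [18]. For switched linear-quadratic problems, the max-plus method [19] is polynomial in $n$, but its bounds grow exponentially as the tolerance shrinks; see [12]. Reference [15] bounds the running time of complete search in Hilbert space under regularity conditions on the cost and the constraint set. Hardness results in control are surveyed in [6].

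This work was prompted by the paper of Wardi, Egerstedt and Hale [27]. They showed that many mode insertions can be made simultaneously, since their interaction is of second order, and they argued that working directly with schedules is an advantage under dwell-time constraints. Their guarantee concerns stationarity, and their treatment of dwell times is heuristic. We ask what it costs to make such a method global, and whether any other method could do better.

Two benchmarks are at hand. Rounding to a time grid incurs an error proportional to the mesh [23], so exhaustive search reaches the accuracy $\epsilon$ after $\exp(O(1/\epsilon))$ simulations. For $C^r$ data one can instead match iterated integrals of the control, as in the high-order schemes of [13], [17], [26]. Enumerating these integrals leads to $\exp(\tilde O(\epsilon^{-1/r}))$ simulations. We know of no better dimension-free bound for this class, and of no matching lower bound.

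Fix the horizon, the number of modes, an integer $r\ge2$, and a Euclidean bound on the data and their first $r$ derivatives. For problems without state constraints we prove the following.

1) An $\epsilon$-optimal schedule, with or without a minimum dwell time, can be computed in time $n^{O(1)}\exp(\tilde O(\epsilon^{-1/(2r)}))$ (Theorem 1). Neither convexity nor any structure of the optimal control is assumed.
2) If computation is free, $\exp(\tilde O(\epsilon^{-2/(r(2r+1))}))$ evaluations of the data suffice. This follows from a dimension-free bound on the metric entropy of reachable sets (Theorem 2).
3) Both exponents are optimal, already for two modes, $T=3$, no dwell-time constraint, and a derivative bound depending only on $r$. For running time this assumes the Exponential Time Hypothesis (Theorem 3). For evaluations it is unconditional and covers randomized algorithms (Theorem 4).

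The algorithm divides the horizon into $N$ blocks and enumerates the iterated integrals on each block. This determines the cost up to $O(N^{-r})$. The remaining variation of the cost is described, up to $O(N^{-2r})$, by block insertion gradients and a bilinear coupling between state and costate deviations. A further guess of $O(N\log N)$ bits locates these deviations well enough to replace the coupling by a convex majorant. Descent by single-block insertions then nearly minimizes that majorant.

The guessing step uses Maurey's empirical method [22] and is in the spirit of exhaustive sampling for dense and bilinear programs [2], [4]. The gain of half an order by sampling is familiar from randomized solvers for differential equations [14]. Here it is gained twice, for the state and for the costate. The lower bounds adapt the cut-norm reduction of [1] and the hidden-bump argument of [20]. The results concern asymptotic worst-case complexity, and no claim of practical efficiency is made.

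Section II sets up the problem, Section III contains the algorithm and the upper bounds, and Section IV constructs the hard examples. The lemmas are proved in Section V.

## II. Problem Formulation and Preliminary Results

Let $V$ have $m\ge2$ elements, write $f_a:=f(\cdot,a)$, and translate the state so that $x_0=0$. Vectors carry the Euclidean norm, and linear and multilinear maps carry the induced norms.

*Assumption 1:* For an integer $r\ge2$ and a constant $K$, the functions $f_a$, $a\in V$, and $L$ are $C^r$ on $R^n$, and their derivatives of orders $0,\dots,r$ have norms at most $K$.

If such bounds hold only on the unit neighborhood of a known ball containing all trajectories, a radial cutoff restores Assumption 1, with $K$ enlarged by a factor independent of $n$.

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $r,m,K,T$, and may change from line to line. In particular, they never depend on $n$.

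For $\delta\in[0,T]$, let $\mathcal V_\delta$ be the set of controls $v:[0,T]\to V$ having finitely many switching times, any two of which are at least $\delta$ apart. The case $\delta=0$ imposes no dwell time. Put $J^*_\delta:=\inf_{\mathcal V_\delta}J$. A schedule $v\in\mathcal V_\delta$ is *$\epsilon$-optimal* if $J(v)\le J^*_\delta+\epsilon$.

An *evaluation* returns all $f_a$ and $L$, with their derivatives up to order $r$, at one point. When we count evaluations, they are exact and all other computation is free. *Running time* refers to a Turing machine that can request evaluations to any specified number of digits. Polynomial factors in the lengths of the rational input parameters are suppressed.

Except in Section IV, we append $\int_0^tL(x)\,ds$ to the state and keep the notation $x,f$. Thus $J=e^\top x(T)$ for a unit vector $e$, and Assumption 1 holds with $2K$.

For a control $w$ on an interval of length $\ell\le T$, let $\Phi_w(x)$ be the state that it reaches from $x$. The variational equations and Gronwall's inequality give

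$$\|D\Phi_w(x)\|\le e^{C\ell},\qquad \|D\Phi_w(x)^{-1}\|\le e^{C\ell},\qquad \|D^2\Phi_w(x)\|\le C\ell. \tag{3}$$

### A. Grid Schedules and Rule Graphs

A *grid schedule* is constant on each of $M$ consecutive cells of length $\Delta$, where $M\Delta\le T$. Its cost is $J:=e^\top x(M\Delta)$.

A *rule graph* is a directed graph with $S$ nodes, one of them a start node, whose edges are labeled by modes. A path defines a schedule, one cell per edge. A grid schedule is *admissible* if it comes from a path leaving the start node. Rule graphs can express dwell times, forbidden transitions, and limits on the number of switchings.

*Lemma 1:* Let $M=\lfloor T/\Delta\rfloor$.

1) For every $v\in\mathcal V_0$ there is a grid schedule whose trajectory stays within $C\Delta$ of that of $v$.
2) Given $\delta\in[0,T]$ and $0<\eta\le\min\{1,T\}$, one can construct a mesh $\Delta\le\eta$ and a rule graph, with $M,S\le C\eta^{-2}$, having two properties. Every admissible schedule, extended to $[0,T]$ by holding its last mode, belongs to $\mathcal V_\delta$. Some admissible schedule costs at most $J_\delta^*+C\eta$.

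*Proof:* See Section V. ∎

The extension to $[0,T]$ changes the cost by $O(\Delta)$.

### B. Signatures and Types

We use the iterated integrals of Chen [8] and the expansion of Fliess [11]. For a control $w$ on $[0,\ell]$ and a word $\alpha=a_1\cdots a_k\in V^k$, let $U_\alpha(w)$ be the volume of

$$\Omega_\alpha:=\{0<t_1<\dots<t_k<\ell\ :\ w(t_i)=a_i,\ i=1,\dots,k\},$$

with $U_\emptyset=1$. The *signature* of $w$ is the family $(U_\alpha(w))_{|\alpha|\le r}$. It determines $\ell=\sum_aU_a(w)$. For a concatenation $ww'$,

$$U_\alpha(ww')=\sum_{\alpha=\beta\gamma}U_\beta(w)U_\gamma(w'). \tag{4}$$

The *type* of a path consists of its first node, its last node, and its signature. For paths of at most $M$ edges and $|\alpha|=k$, the number $k!\,U_\alpha/\Delta^k$ is an integer in $[0,M^k]$. Hence there are at most $S^2(M+1)^C$ types.

By (4), the types of the parts determine the type of a concatenation. One *representative* path of every realizable type can therefore be found in time polynomial in $M$ and $S$: extend paths by one edge at a time, and retain one path per type.

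Define $F_\emptyset(x):=x$ and $F_{a\alpha}(x):=DF_\alpha(x)f_a(x)$. Let $N\ge2$ be an integer and put $h:=1/N$. Let $\mathcal U$ be the set of vectors $u=(u_a)_{a\in V}$ whose entries are multiples of $h^2$ in $[0,(T+1)h]$, and write

$$x^u:=x+\sum_au_af_a(x),\qquad G^u:=I+\sum_au_aDf_a(x).$$

The set $\Theta:=V^r\times\mathcal U\times V^{r-1}\times\mathcal U$ has at most $N^C$ elements. Given a point $x$, a signature, and $\theta=(\alpha,u,\beta,u')\in\Theta$, define

$$\phi^\theta:=\sum_{|\gamma|\le r}U_\gamma F_\gamma(x)+\frac{\ell^r}{r!}\big(F_\alpha(x^u)-F_\alpha(x)\big), \tag{5}$$

$$B^\theta:=\sum_{|\gamma|\le r-1}U_\gamma DF_\gamma(x)+\frac{\ell^{r-1}}{(r-1)!}\big(DF_\beta(x^{u'})G^{u'}-DF_\beta(x)\big). \tag{6}$$

These will serve as one-sample estimates of $\Phi_w(x)$ and $D\Phi_w(x)$. They depend on $w$ only through its signature.

*Lemma 2:* The following statements hold for every $x$.

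1) If $w,w'$ have length $\ell\le T$ and the same signature, then
$$\|\Phi_w(x)-\Phi_{w'}(x)\|\le C\ell^{r+1},\qquad \|D\Phi_w(x)-D\Phi_{w'}(x)\|\le C\ell^r.$$
2) Suppose also that $\ell\le(T+1)h$. For every $\theta\in\Theta$,
$$\|\phi^\theta-\Phi_w(x)\|\le Ch^{r+1},\qquad \|B^\theta-D\Phi_w(x)\|\le Ch^r.$$
Moreover, for some probability distribution on $\Theta$, depending on $w$,
$$\|\mathbb E\phi^\theta-\Phi_w(x)\|\le Ch^{r+2},\qquad \|\mathbb EB^\theta-D\Phi_w(x)\|\le Ch^{r+1}.$$

*Proof:* See Section V. ∎

*Corollary 1:* Suppose that two schedules have the same signature on each interval of a partition of mesh at most $\ell$. Then their states at the partition points differ by at most $C\ell^r$.

*Proof:* Propagate the local errors of Lemma 2(1) by (3). The interval lengths $\ell_i$ satisfy $\sum_i\ell_i^{r+1}\le T\ell^r$. ∎

## III. Restarted-Descent Algorithm for the Global Switched-Mode Problem

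Fix a grid and a rule graph. Let $N\ge2$ be a power of two, put $h=1/N$ and $\Lambda:=\log_2N$, and suppose that $\Delta\le h^2$.

Divide the cells into $N^2$ consecutive *pieces*, possibly empty, of at most $\lceil M/N^2\rceil$ cells each. Group the pieces into $N$ *blocks* of $N$ pieces. A piece has length at most $(T+1)h^2$, and a block has length at most $(T+1)h$. The *dictionary* $\mathcal D_j$ consists of the paths on block $j$ whose restriction to every piece is a representative.

A *profile* assigns to each block $j$ a type that occurs in $\mathcal D_j$. The first type must begin at the start node, and each later type must begin where its predecessor ends. Given a profile, let $\mathcal W_j$ be the set of members of $\mathcal D_j$ having the assigned type, and put

$$\mathcal W:=\mathcal W_1\times\dots\times\mathcal W_N.$$

Every $w=(w_1,\dots,w_N)\in\mathcal W$ is admissible. Thus blocks can be exchanged independently without violating the rules.

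Choose any reference schedule $\bar w\in\mathcal W$, and let $\bar x_j$ be its state after block $j$, with $\bar x_0=0$. Define

$$A_j:=D\Phi_{\bar w_j}(\bar x_{j-1}),\qquad \Psi_j:=A_j\cdots A_1,\qquad \Psi_0:=I,$$

and define the costate by $p_N:=e$ and $p_{j-1}:=A_j^\top p_j$. By (3), $\Psi_j$, $\Psi_j^{-1}$ and $p_j$ are $O(1)$.

Inserting $\omega\in\mathcal W_j$ in block $j$ produces the state and costate deviations

$$\xi_j(\omega):=\Phi_\omega(\bar x_{j-1})-\bar x_j,\qquad \pi_j(\omega):=\big(D\Phi_\omega(\bar x_{j-1})-A_j\big)^\top p_j. \tag{7}$$

We normalize them by

$$c_j:=h^{-2r-1}p_j^\top\xi_j,\qquad X_j:=h^{-r-1}\Psi_j^{-1}\xi_j,\qquad Y_j:=h^{-r}\Psi_{j-1}^\top\pi_j. \tag{8}$$

The number $c_j(\omega)$ is the block analogue of the insertion gradient in [27]. For $\theta\in\Theta$, define $\hat X_j(\theta)$ and $\hat Y_j(\theta)$ by the same formulas, with $\phi^\theta$ and $B^\theta$ replacing $\Phi_\omega(\bar x_{j-1})$ and $D\Phi_\omega(\bar x_{j-1})$. Here (5) and (6) are evaluated at $\bar x_{j-1}$, with the signature assigned to block $j$.

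The blocks will turn out to interact through $\sum_{i<j}X_i^\top Y_j$. We express this sum as a quadratic form by the dyadic device of Rademacher and Menshov. Let $\mathcal I$ be the family of dyadic subintervals of $\{1,\dots,N\}$ with at least two elements, and let $I^-,I^+$ be the left and right halves of $I\in\mathcal I$. For vectors $z=(z_I^-,z_I^+)_{I\in\mathcal I}$ with components in the state space, put

$$Q(z):=\sum_{I\in\mathcal I}(z_I^-)^\top z_I^+,\qquad\text{so that}\qquad |Q(z)|\le\tfrac12\|z\|^2. \tag{9}$$

Let $Z_j(\omega)$ have the component $X_j(\omega)$ in position $(I,-)$ whenever $j\in I^-$, the component $Y_j(\omega)$ in position $(I,+)$ whenever $j\in I^+$, and zeros elsewhere. It has at most $\Lambda$ nonzero components. Form $\hat Z_j(\theta)$ from $\hat X_j(\theta),\hat Y_j(\theta)$ in the same way. For $w\in\mathcal W$ and $\boldsymbol\theta\in\Theta^N$, set

$$z(w):=\sum_jZ_j(w_j),\qquad \hat z(\boldsymbol\theta):=\sum_j\hat Z_j(\theta_j).$$

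Each pair $i<j$ belongs to $I^-\times I^+$ for exactly one $I$. Therefore

$$Q(z(w))=\sum_{i<j}X_i(w_i)^\top Y_j(w_j). \tag{10}$$

The algorithm descends on the penalized models

$$P_{\boldsymbol\theta}(w):=\sum_jc_j(w_j)+Q(z(w))+\tfrac12\|z(w)-\hat z(\boldsymbol\theta)\|^2. \tag{11}$$

*Algorithm 1:*

*Step 0:* Compute the representatives and the dictionaries.

*Step 1:* For every profile, choose $\bar w$ and tabulate $c_j,X_j,Y_j,\hat X_j,\hat Y_j$. For every $\boldsymbol\theta\in\Theta^N$, set $w=\bar w$ and carry out Step 2.

*Step 2:* While replacing a single $w_j$ by a member of $\mathcal W_j$ lowers $P_{\boldsymbol\theta}$ by more than $1$, make such a replacement. Record the final $w$.

*Step 3:* Return a recorded schedule of least cost $J$. □

*Remark 1:* Every schedule visited is admissible, so no rounding or dwell-time repair is needed. The probability distributions of Lemma 2 enter only the analysis.

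The perturbation estimates behind the algorithm are collected next.

*Lemma 3:* Fix a profile.

1) All of $X_j,Y_j,\hat X_j,\hat Y_j$ are $O(1)$, and $|c_j|\le CN^r$.
2) For every $\omega\in\mathcal W_j$ there is a distribution on $\Theta$ such that $\mathbb E\hat X_j=X_j(\omega)+O(h)$ and $\mathbb E\hat Y_j=Y_j(\omega)+O(h)$.
3) For every $w\in\mathcal W$, the final state $x_N$ and the cost satisfy

$$x_N=\bar x_N+h^{r+1}\Psi_N\sum_jX_j(w_j)+O(h^{2r-1}), \tag{12}$$

$$h^{-2r-1}\big(J(w)-J(\bar w)\big)=\sum_jc_j(w_j)+Q(z(w))+O(N). \tag{13}$$

*Proof:* See Section V. ∎

*Proposition 1:* Under Assumption 1, let $N\ge2$ be a power of two, $M\ge1$, $M\Delta\le T$, and $\Delta\le N^{-2}$. Then Algorithm 1 returns an admissible schedule, if one exists, whose cost exceeds the least admissible cost by at most $CN^{-2r}\log N$. It can be implemented in time $n^C(MSN)^{CN}$.

*Proof:* Take a path defining an optimal admissible schedule, and replace each piece by the representative of its type. The resulting schedule $w^*$ belongs to $\mathcal W$ for some profile. By Corollary 1, its cost is within $Ch^{2r}$ of the optimum. Fix this profile.

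We first find a good guess $\boldsymbol\theta$. Draw $\theta_1,\dots,\theta_N$ independently, from the distributions that Lemma 3(2) associates with $w_1^*,\dots,w_N^*$. By Lemma 3,

$$\|Z_j\|^2,\ \|\hat Z_j\|^2\le C\Lambda,\qquad \|\mathbb E\hat Z_j(\theta_j)-Z_j(w_j^*)\|\le Ch\sqrt\Lambda.$$

The variances add, by independence, and so

$$\mathbb E\|\hat z(\boldsymbol\theta)-z(w^*)\|^2\le\big(N\cdot Ch\sqrt\Lambda\big)^2+CN\Lambda.$$

Hence some $\boldsymbol\theta\in\Theta^N$ satisfies

$$\|\hat z(\boldsymbol\theta)-z(w^*)\|^2\le CN\Lambda. \tag{14}$$

Let $w$ be the schedule recorded for this $\boldsymbol\theta$, and put $H(z):=Q(z)+\frac12\|z-\hat z(\boldsymbol\theta)\|^2$. By (9), for all $z$ and $y$,

$$0\le H(z+y)-H(z)-\nabla H(z)^\top y=Q(y)+\tfrac12\|y\|^2\le\|y\|^2. \tag{15}$$

Let $y_j:=Z_j(w_j^*)-Z_j(w_j)$. Since Step 2 stopped at $w$, replacing $w_j$ by $w_j^*$ lowers $P_{\boldsymbol\theta}$ by at most $1$. The upper bound in (15) gives

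$$-1\le c_j(w_j^*)-c_j(w_j)+\nabla H(z(w))^\top y_j+C\Lambda.$$

Sum over $j$, and apply the lower bound in (15) to $y=\sum_jy_j=z(w^*)-z(w)$. This yields

$$P_{\boldsymbol\theta}(w)\le P_{\boldsymbol\theta}(w^*)+CN\Lambda. \tag{16}$$

The penalty in (11) is nonnegative at $w$, and is at most $CN\Lambda$ at $w^*$ by (14). Therefore (13) and (16) imply

$$J(w)-J(w^*)\le Ch^{2r+1}N\Lambda=Ch^{2r}\Lambda.$$

Step 3 returns a schedule no worse than $w$, which proves the error bound.

We now count the work. The number of profiles and the size of each dictionary are at most $(S^2(M+1)^C)^N$, and there are at most $N^{CN}$ guesses. Lemma 3(1) gives $|P_{\boldsymbol\theta}|\le CN^{r+1}$, so each descent makes at most $CN^{r+1}$ replacements.

Finally, consider precision. Suppose that each scalar and vector tabulated in Step 1 is replaced by a rational approximation with error at most $h$. Parts 1 and 2 of Lemma 3 remain valid. So does (13), since (10) changes by $O(N^2h)=O(N)$. The preceding argument therefore applies to the approximate tables, on which Step 2 is performed exactly. In Step 3 an accuracy of $h^{2r}$ suffices.

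The state equation and its first variational equation have Lipschitz right-hand sides on the relevant sets. Formulas (5) and (6) are Lipschitz in $x$, and the matrices $\Psi_j$ have bounded inverses. Thus Euler's method, with $N^C$ substeps per cell and $O(\log(nMN))$ digits, gives each required quantity in time polynomial in $n,M,N$. The stated bound follows. ∎

We can now state the main result.

**Theorem 1:** Under Assumption 1 there is a deterministic algorithm that, for every $n$, every $\delta\in[0,T]$ and every $\epsilon\in(0,\frac12]$, computes an $\epsilon$-optimal schedule in $\mathcal V_\delta$ in time at most

$$n^C\exp\Big(C\epsilon^{-\frac1{2r}}\log^2\frac1\epsilon\Big).$$

The constant $C$ depends only on $r,m,K,T$.

*Proof:* Let $N$ be a sufficiently large power of two. Apply Lemma 1(2) with $\eta=N^{-2r}$, so that $\Delta\le N^{-2}$ and $M,S\le N^C$. Proposition 1 gives a schedule in $\mathcal V_\delta$ of cost at most $J^*_\delta+CN^{-2r}\log N$, in time $n^CN^{CN}$. The error is at most $\epsilon$ for some $N\le C(\epsilon^{-1}\log\epsilon^{-1})^{1/(2r)}$. ∎

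Sampling the state deviations alone bounds the size of the reachable set

$$\mathcal R:=\{x(t)\ :\ t\in[0,T],\ v\in\mathcal V_0\}.$$

**Theorem 2:** Under Assumption 1 the following statements hold in every dimension.

1) For $\rho\in(0,\frac12]$, the set $\mathcal R$ can be covered by at most $\exp\big(C\rho^{-2/(2r+1)}\log\frac1\rho\big)$ balls of radius $\rho$.
2) For $\delta\in[0,T]$ and $\epsilon\in(0,\frac12]$, a deterministic algorithm finds an $\epsilon$-optimal schedule in $\mathcal V_\delta$ with at most
$$\exp\Big(C\epsilon^{-\frac{2}{r(2r+1)}}\log\frac1\epsilon\Big)$$
evaluations.

*Proof:* Take $\Delta=h^{2r}$ and the one-node rule graph that allows every mode. By Lemma 1(1) and Corollary 1, each point of $\mathcal R$ is within $Ch^{2r}$ of the final state of some $w\in\mathcal W$, for some number of cells $M\le T/\Delta$ and some profile.

The variance computation leading to (14), applied to $\hat X_j$, gives $\boldsymbol\theta\in\Theta^N$ with

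$$\Big\|\sum_j\big(X_j(w_j)-\hat X_j(\theta_j)\big)\Big\|\le C\sqrt N.$$

Since $2r-1\ge r+\frac12$, Equation (12) places our point within $Ch^{r+1/2}$ of

$$\bar x_N+h^{r+1}\Psi_N\sum_j\hat X_j(\theta_j).$$

This center depends only on $M$, the profile, and $\boldsymbol\theta$. There are at most $N^{CN}$ such centers. Taking $N$ of order $\rho^{-2/(2r+1)}$ proves part 1.

For part 2, let $\rho$ be small and apply Lemma 1(2) with $\eta=\rho^r$. Simulate every admissible schedule by Euler's method with step $\Delta$, keeping one list of the points evaluated so far. When $f_a(x)$ is needed and a listed point lies within $5\rho$ of $x$, use the Taylor polynomial of degree $r-1$ at that point. Otherwise evaluate at $x$ and add it to the list.

Each value used is within $C\rho^r$ of $f_a(x)$. By the discrete Gronwall inequality, each simulated state is within $C\rho^r$ of the true one. The schedule with the least simulated cost is therefore $C\rho^r$-optimal.

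Choose $\rho$ to be a small constant multiple of $\epsilon^{1/r}$, so that these errors are at most $\min\{\epsilon,\rho\}$. This is possible because $r\ge2$. Every listed point then lies within $2\rho$ of a center from part 1. Listed points are more than $5\rho$ apart, so each center accounts for at most one of them. ∎

## IV. Worst-Case Examples

We return to the form (1)–(2), and take $V=\{-1,1\}$ and $T=3$. Let $N\ge2$ be any integer and put $h=1/N$.

Let $\psi$ be proportional to $s^{r+1}(1-s)^{r+1}$ on $[0,1]$, zero elsewhere, and of integral $1$. Put $\psi_i(s):=\psi(Ns-i+1)$. Both examples contain a clock $s$ and a memory $y\in R^N$, started at zero:

$$\dot s=1,\qquad \dot y_i=v\,h^r\psi_i(s),\quad i=1,\dots,N. \tag{17}$$

The supports of the $\psi_i$ have disjoint interiors, and each differentiation contributes a factor of order $N$. Hence this vector field has a $C^r$ bound depending only on $r$. For $t\ge1$,

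$$y(t)=h^{r+1}\mu,\qquad \mu_i:=N\int_0^1v(\tau)\psi_i(\tau)\,d\tau\in[-1,1]. \tag{18}$$

Every $\mu\in\{-1,1\}^N$ is attained by a schedule that switches only at multiples of $h$.

The first example encodes a maximum-cut problem. We use the Exponential Time Hypothesis (ETH) in the following form, which is equivalent to the usual one by [16]: satisfiability of 3-CNF formulas with $k$ clauses cannot be decided deterministically in time $2^{o(k)}$. We also need a known consequence of [10] and [21].

*Lemma 4:* There are absolute constants $b,g>0$ and a polynomial-time map with the following property. It takes a 3-CNF formula with $k$ clauses, $k$ large, to integers $N\le k\log^bk$ and $\lambda$, and to a multigraph with at most $N$ vertices and $N$ edges. The maximum cut has size at least $\lambda$ if the formula is satisfiable, and at most $\lambda-gN$ otherwise.

*Proof:* See Section V. ∎

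**Theorem 3:** Assume ETH. For every $r\ge2$ there is a constant $K_r$ with the following property. No deterministic algorithm computes $\epsilon$-optimal schedules, for all problems satisfying Assumption 1 with $m=2$, $T=3$, $K=K_r$ and $\delta=0$, in time

$$n^{O(1)}\exp\Big(O\Big(\epsilon^{-\frac1{2r}}\Big/\log^{b+1}\frac1\epsilon\Big)\Big).$$

*Proof:* Take the graph of Lemma 4, and let its $l$th edge join the vertices $i(l)$ and $j(l)$. Fix a compactly supported, piecewise polynomial $C^r$ function $\chi$, with rational coefficients and breakpoints, that equals the identity on $[-2,2]$. Add to (17) a scalar state $\zeta$, started at zero, and define

$$\dot\zeta=v\,h^r\sum_l\psi_l(s-1)\,\chi\big(N(y_{i(l)}-y_{j(l)})\big),\qquad L:=\psi(s-2)\chi(\zeta).$$

At most one summand is active at any point, and it depends on at most three coordinates. Its derivatives of order $q\le r$ are $O(h^{r-q})$. Thus Assumption 1 holds with a constant $K_r$, in dimension $n=N+2$.

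Put $\nu_l:=N\int_1^2v(t)\psi_l(t-1)\,dt\in[-1,1]$. Along trajectories, all arguments of $\chi$ lie in $[-2,2]$. By (18),

$$J=\zeta(2)=h^{2r+1}\sum_l\nu_l\big(\mu_{i(l)}-\mu_{j(l)}\big). \tag{19}$$

Minimizing the sum over $\nu$ gives $-\sum_l|\mu_{i(l)}-\mu_{j(l)}|$. This concave function attains its minimum over the cube at a sign vector, where it equals $-2$ times the size of the corresponding cut. All sign vectors $\mu,\nu$ are attainable. Hence

$$J_0^*=-2h^{2r+1}\cdot(\text{size of a maximum cut}).$$

We may take $g$ rational. Run the supposed algorithm with $\epsilon=gh^{2r}/2$. If the formula is satisfiable, the output costs at most $-2\lambda h^{2r+1}+\epsilon$. Otherwise every schedule costs at least $-2\lambda h^{2r+1}+4\epsilon$. Computing (19) for the output, to accuracy $\epsilon$, decides satisfiability.

The data are piecewise polynomial, so this last computation and the evaluations add only polynomial overhead. The total time is

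$$k^{O(1)}\exp\big(O(N/\log^{b+1}N)\big)=2^{o(k)},$$

contradicting ETH. ∎

The second example hides a small well in the running cost.

**Theorem 4:** For every $r\ge2$ there are constants $K_r,c>0$ such that the following statements hold in the class of problems satisfying Assumption 1 with $m=2$, $T=3$, $K=K_r$ and $\delta=0$.

1) For every sufficiently small $\rho$, some system has a reachable set that cannot be covered by fewer than $\exp(c\rho^{-2/(2r+1)})$ balls of radius $\rho$.
2) For every sufficiently small $\epsilon$, a randomized algorithm that finds an $\epsilon$-optimal schedule with probability at least $\frac12$ on every problem needs, in the worst case, at least
$$\exp\Big(c\,\epsilon^{-\frac2{r(2r+1)}}\Big)$$
evaluations.

*Proof:* By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{-1,1\}^N$. Greedy selection gives a set $\mathcal A$ of at least $e^{N/8}$ sign vectors whose pairwise Hamming distances exceed $N/4$.

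Put $\rho_N:=\frac12h^{r+1/2}$. The points $h^{r+1}\mu$, $\mu\in\mathcal A$, are values of $y(1)$ in (17), and are more than $2\rho_N$ apart. Taking the largest $N$ with $\rho_N\ge\rho$ proves part 1.

For part 2, let $\mathcal B_\mu$ be the closed ball of radius $\rho_N$ about $h^{r+1}\mu$. These balls are disjoint. Let $\varphi(y):=\max\{1-\|y\|^2,0\}^{r+1}$, whose $C^r$ bound is independent of the dimension. Give (17) one of the running costs

$$L_\mu(s,y):=-\psi(s-1)\,\rho_N^r\,\varphi\Big(\frac{y-h^{r+1}\mu}{\rho_N}\Big),\qquad\mu\in\mathcal A.$$

They satisfy Assumption 1 with a constant depending only on $r$. The optimal cost is $-\rho_N^r$, while every schedule with $y(1)\notin\mathcal B_\mu$ costs zero. Take the largest $N$ with $\rho_N^r>\epsilon$. An $\epsilon$-optimal schedule must then have $y(1)\in\mathcal B_\mu$.

Consider an algorithm making at most $q$ evaluations. Fix its random choices and run it with $L\equiv0$. The $y$-components of its evaluation points, together with the value $y(1)$ of its output, meet at most $q+1$ of the balls. For every other $\mu$, its run on $L_\mu$ is identical, and it fails.

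Averaging over the random choices and over $\mu\in\mathcal A$ gives $\frac12\le(q+1)e^{-N/8}$. Since $N$ is of order $\epsilon^{-2/(r(2r+1))}$, the assertion follows. ∎

*Remark 2:* Both examples have optimal schedules that switch only at multiples of $h$. Their optimal costs, and the arguments above, are unchanged if a dwell time $\delta\le h$ is imposed, or if relaxed controls $v(t)\in[-1,1]$ are allowed. Thus the difficulty does not come from sliding modes, and relaxation does not remove it.

*Remark 3:* For $r\ge2$ we have $\frac2{r(2r+1)}<\frac1{2r}$. Under ETH, finding an $\epsilon$-optimal schedule therefore has a strictly larger worst-case exponent than gathering the information that determines one.

## V. Appendix

*Proof of Lemma 1.* Part 1 is the sum-up rounding estimate of [23]. We repeat the argument to show that its constant is independent of $n$. Construct $w$ cell by cell, and write

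$$\sigma_a(t):=\int_0^t(\mathbf 1_{v=a}-\mathbf 1_{w=a})\,d\tau.$$

On the cell $[t,t+\Delta)$, choose a mode maximizing $\sigma_a(t)+\int_t^{t+\Delta}\mathbf 1_{v=a}\,d\tau$. These numbers sum to $\Delta$, so their maximum is positive. By induction, $\sigma_a\ge-\Delta$ at the grid points. Since $\sum_a\sigma_a=0$, we get $|\sigma_a|\le m\Delta$ at all times. Now

$$x_v(t)-x_w(t)=\sum_a\int_0^t\dot\sigma_a\,f_a(x_v)\,d\tau+\int_0^t\big(f(x_v,w)-f(x_w,w)\big)\,d\tau.$$

The functions $f_a(x_v(\cdot))$ have bounds and Lipschitz constants $O(1)$. Integration by parts makes the first term $O(\Delta)$, and Gronwall's inequality proves part 1.

For part 2, if $\delta\le\eta$, take $\Delta=\eta$, allow all grid schedules, and use part 1.

If $\delta>\eta$, put $k:=\lceil\delta/\eta^2\rceil$ and $\Delta:=\delta/k\in[\eta^2/2,\eta^2]$. Besides the start node, use the nodes $(a,i)$ with $a\in V$ and $1\le i\le k$. The edges are

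$$\text{start}\to(a,k),\qquad (a,i)\to(a,\min\{i+1,k\}),\qquad (a,k)\to(a',1)\quad(a'\ne a),$$

each labeled by the mode of its target. The admissible schedules are exactly those whose switchings are at least $k$ cells apart.

Given $v\in\mathcal V_\delta$, round each switching time down to the grid. As $\delta=k\Delta$, the result is admissible. It differs from $v$ on a set of measure at most $(T/\delta+1)\Delta=O(\eta)$. By Gronwall's inequality its cost is $J(v)+O(\eta)$. ∎

*Proof of Lemma 2.* The case $\ell=0$ is trivial. Let $x(t)$ be the trajectory of $w$ from $x$, and let $G(t)$ be its derivative with respect to $x$.

For $1\le|\alpha|\le r$, the function $F_\alpha$ is a sum of boundedly many contractions of derivatives of the $f_a$ of orders at most $|\alpha|-1$. Hence $F_\alpha$ for $|\alpha|=r$, and $DF_\beta$ for $|\beta|=r-1$, have bounds and Lipschitz constants $O(1)$.

Repeated integration of $\frac d{dt}F_\alpha(x(t))=F_{w(t)\alpha}(x(t))$ gives, for $1\le q\le r$,

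$$\Phi_w(x)=\sum_{|\gamma|\le q}U_\gamma F_\gamma(x)+\sum_{|\alpha|=q}\int_{\Omega_\alpha}\big(F_\alpha(x(t_1))-F_\alpha(x)\big)\,dt_1\cdots dt_q. \tag{20}$$

Differentiating the case $q=r-1$ with respect to $x$ gives

$$D\Phi_w(x)=\sum_{|\gamma|\le r-1}U_\gamma DF_\gamma(x)+\sum_{|\beta|=r-1}\int_{\Omega_\beta}\big(DF_\beta(x(t_1))G(t_1)-DF_\beta(x)\big)\,dt_1\cdots dt_{r-1}. \tag{21}$$

The sets $\Omega_\alpha$ with $|\alpha|=q$ partition a simplex of volume $\ell^q/q!$. Also, $x(t)-x$ and $G(t)-I$ are $O(\ell)$. Thus the remainder in (20) with $q=r$ is $O(\ell^{r+1})$, and the remainder in (21) is $O(\ell^r)$. This proves part 1.

Since $x^u-x$ and $G^u-I$ are $O(h)$, the last terms of (5) and (6) are $O(h^{r+1})$ and $O(h^r)$. The first two estimates of part 2 follow.

To define the distribution, draw $(t_1,\dots,t_r)$ uniformly from the simplex. Let $\alpha=w(t_1)\cdots w(t_r)$, and let $u_a$ be the time spent in mode $a$ before $t_1$, rounded down to a multiple of $h^2$. Draw $(\beta,u')$ in the same way from a uniform point $(t_1',\dots,t_{r-1}')$ of the $(r-1)$-dimensional simplex. Since $f_a$ and $Df_a$ are Lipschitz,

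$$x(t_1)=x^u+O(h^2),\qquad x(t_1')=x^{u'}+O(h^2),\qquad G(t_1')=G^{u'}+O(h^2).$$

If the exact values $x(t_1),x(t_1'),G(t_1')$ were used in (5) and (6), the expectations would equal (20), with $q=r$, and (21). The substitutions change these expectations by $O(\ell^rh^2)$ and $O(\ell^{r-1}h^2)$, as required. ∎

*Proof of Lemma 3.* All members of $\mathcal W_j$ have the same signature. Lemma 2(1) gives $\xi_j=O(h^{r+1})$ and $\pi_j=O(h^r)$, which bounds $c_j,X_j,Y_j$. Lemma 2(2), applied to $\bar w_j$, bounds $\hat X_j,\hat Y_j$. Applied to $\omega$, it proves part 2, because $\hat X_j,\hat Y_j$ are affine in $\phi^\theta,B^\theta$.

For part 3, let $x_j$ be the state of $w$ after block $j$, and put $d_j:=x_j-\bar x_j$. We omit the arguments $w_j$. We have $d_0=0$, and Corollary 1 gives $d_j=O(h^r)$. By Taylor's formula and (3),

$$d_j=\xi_j+D\Phi_{w_j}(\bar x_{j-1})\,d_{j-1}+O(h^{2r+1}). \tag{22}$$

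Since $D\Phi_{w_j}(\bar x_{j-1})-A_j=O(h^r)$, it follows that $d_j=\xi_j+A_jd_{j-1}+O(h^{2r})$. Multiplying by $\Psi_j^{-1}$ and summing gives

$$d_j=h^{r+1}\Psi_j\sum_{i\le j}X_i+O(h^{2r-1}). \tag{23}$$

The case $j=N$ is (12).

Next, multiply (22) by $p_j^\top$ and use (7):

$$p_j^\top d_j-p_{j-1}^\top d_{j-1}=p_j^\top\xi_j+\pi_j^\top d_{j-1}+O(h^{2r+1}).$$

Sum over $j$. The left side telescopes to $J(w)-J(\bar w)$. On the right, substitute (23) for $d_{j-1}$, which introduces a total error $O(Nh^rh^{2r-1})=O(h^{3r-2})$. Therefore

$$J(w)-J(\bar w)=h^{2r+1}\Big(\sum_jc_j+\sum_{i<j}X_i^\top Y_j\Big)+O(h^{2r})+O(h^{3r-2}).$$

As $r\ge2$, we have $3r-2\ge2r$. Together with (10), this proves (13). ∎

*Proof of Lemma 4.* The short-PCP theorem of [10] gives absolute constants $b',g'>0$ and a polynomial-time map from 3-CNF formulas with $k$ clauses, $k$ large, to 3-CNF formulas with $k'\le k\log^{b'}k$ clauses. The image of a satisfiable formula is satisfiable. In the image of an unsatisfiable formula, no assignment satisfies more than $(1-g')k'$ clauses.

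Apply to the image the standard reduction through not-all-equal constraints (cf. [21]). Introduce one common variable $o$. For each clause $l_1\vee l_2\vee l_3$, introduce a fresh variable $u$ and form the triples $(l_1,l_2,u)$ and $(\bar u,l_3,o)$. With $o$ false, $u$ can be chosen to make both triples nonconstant if the clause holds. If the clause fails, exactly one triple is nonconstant.

Take a vertex for each literal and a triangle for each triple. For each occurrence of a variable in a triple, add two parallel edges between its two literals. This gives $18k'$ edges, of which $12k'$ are of the latter kind, and fewer than $18k'$ vertices.

If a cut does not separate a literal from its negation, moving that literal gains two edges per occurrence of the variable and loses at most as many. So some maximum cut represents a truth assignment, and by symmetry we may take $o$ false. A triangle contributes two edges if its triple is nonconstant, and none otherwise. The maximum cut therefore has size $14k'+2k''$, where $k''$ is the largest number of simultaneously satisfiable clauses. Take $N=18k'$, $\lambda=16k'$, $g=g'/9$, and $b=b'+1$. ∎
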